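\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\sinit}{s_{init}}
\newcommand{\qend}{q^{\mathrm{end}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
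\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Aggregate Bandit Feedback in Online MDPs\\ with Multiple Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner in an episodic MDP with adversarial losses that draws $G$ rollouts in each episode and is told only their total losses. For every $G$, with known or unknown dynamics, we show that the minimax expected regret is
\[
\tilde\Theta\Big(H\sqrt K+\kappa\,H^{3/2}\sqrt{SAK/G}\Big),\qquad \kappa=\sqrt{1+H\min\{1,S/G\}},
\]
once the number of episodes $K$ exceeds a polynomial in the horizon $H$, the number of states $S$ and the number of actions $A$. Under unknown dynamics, seeing the entire loss function gives the same rate with $\kappa$ replaced by $1$. The price of aggregate feedback is therefore $\kappa$: it stays at $\sqrt H$ up to $G=S$ rollouts and disappears at $G=HS$. We also show that it disappears already at $G=1$ if the learner may ask for the total loss of one feasible edit of each rollout. All upper bounds are attained in polynomial time.
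\end{abstract}

\section{Introduction}

Many reinforcement learning (RL) systems are graded only on complete attempts. A language model receives one score for a whole solution, and has to work out for itself which steps deserved it. A common remedy is to make several attempts at the same task and compare their scores, as in GRPO \citep{shao2024}. The alternative is to pay for feedback on every step. To choose between the two, one needs to know how far comparisons can replace per-step feedback.

Online MDPs with aggregate bandit feedback \citep{efroni2021,cohen2021} model the case of a single attempt. \citet{lancewicki2025} showed that the optimal regret under known dynamics is $\tilde\Theta(H^2\sqrt{SAK})$. With per-step feedback, $\tilde\Theta(H^{3/2}\sqrt{SAK})$ is attainable even when the dynamics are unknown \citep{li2026,zhang2026}. Aggregation thus has a real cost. However, the lower bound that establishes this cost relies on noise that is shared by all actions \citep{cohen2017}, and such noise cancels when two suitable trajectories are compared under the same loss function. This raises the question of whether the cost survives when there are several attempts.

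We answer this question for any number $G$ of rollouts per episode. We also study a second kind of comparison, in which the learner edits a rollout into another feasible trajectory and has both graded. Throughout the paper,
\begin{equation}\label{eq:rate}
\rate(x)=H\sqrt K+x\,H^{3/2}\sqrt{SAK/G},\qquad \kappa=\sqrt{1+H\min\{1,S/G\}}.
\end{equation}

\paragraph{Summary of Contributions.}
\begin{itemize}
\item With $G$ rollouts, the minimax regret is $\tilde\Theta(\rate(\kappa))$. It has four regimes, listed in \Cref{tab:comparison}. Up to $G=S$, comparing rollouts is in the worst case no better than averaging them. Between $S$ and $HS$ the regret falls as $1/G$, faster than the usual $1/\sqrt G$.
\item With one edit per rollout, the minimax regret is $\tilde\Theta(\rate(1))$. Under unknown dynamics this is also the minimax regret with full information. In particular, two totals per episode then give the same rate as the entire loss function.
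\item Both rates hold under unknown dynamics. This follows from a general reduction. It takes a policy gradient estimator that needs the true transition function and produces a learner that does not, with regret governed by the estimator's variance.
\end{itemize}
Our bounds are in expectation, against an oblivious adversary. They are tight for $K\ge (HSA)^2$ under known dynamics. Under unknown dynamics we need $K\ge(HSA)^{c_0}$ for a large constant $c_0$ that we have not optimized.

\paragraph{Overview of techniques.}
The $U$-function of \citet{lancewicki2025} shows that the total loss suffices to estimate advantages, and hence the policy gradient. Mirror descent turns an estimator of this gradient with variance $\calV$ into regret $\tilde O(\sqrt{HSA\,\calV K}+H\sqrt K)$. The plain estimator has $\calV\approx H^3$, because each of the $H$ actions is credited with a total of size $H$.

With many rollouts we reduce the variance by regressing the totals on the visited states. With an edit, we fix the states at about $m$ evenly spaced steps and redraw the pieces between them. The difference of the two totals then has variance $O(H^2/m)$, while a list of $O(m)$ states carries only $\tilde O(m)$ bits about the actions. These two factors cancel at every scale, giving $\calV=\tilde O(H^2)$.

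Both estimators use the transition function, and plugging in an estimate creates a bias that can exceed the target regret. We remove the first-order part of this bias using held-out episodes. The main point is that the correction adds only $\tilde O(\calV+H^2/G)$ to the variance. For the lower bound, we attach noise to states that the learner cannot control and show that a group of rollouts is unlikely to admit a linear combination that cancels it.

\subsection{Related work}

\paragraph{Aggregate bandit feedback} was introduced for stochastic losses by \citet{efroni2021} and for adversarial losses by \citet{cohen2021}. Under unknown dynamics, \citet{lancewicki2025} obtained $\tilde O(H^3S\sqrt{AK})$, and \citet{levy2026} improved this to $\tilde O(H^3\sqrt{SAK})$. \citet{liu2026} treat linear MDPs. \citet{ito2025} run a log-barrier algorithm over occupancy measures on estimated advantages, and our known-dynamics algorithm is a variant of theirs. These works all observe one total per episode.

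\paragraph{Per-step feedback with unknown dynamics} was recently settled by \citet{li2026} and \citet{zhang2026}. Like them, we combine entropy with a log-barrier and feed an estimate of the transition error to the online learner. We take from \citet{zhang2026} the use of a fair coin to separate loss data from transition data. Their corrections are built from individual losses. Ours is a one-step correction in the sense of semiparametric statistics \citep[see][]{chernozhukov2018}, and it treats the estimator as a black box.

\paragraph{Several observations of one loss function} are studied in bandit convex optimization, starting with \citet{agarwal2010}. \citet{lancewicki2022} consider several independent rollouts in adversarial MDPs, with per-step feedback. \citet{eldowa2026} couple two actions to exploit a given tree of similar actions, and our edits use a related multiscale coupling. In our setting the environment generates part of the first trajectory, and the two totals are close only with high probability.

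\paragraph{Variance reduction for policy gradients} has a long history \citep{williams1992}. Our regression estimator combines return decomposition \citep{arjona2019} with a model-based control variate \citep{huang2020}. Our edit estimator conditions on future states, as in hindsight credit assignment \citep{harutyunyan2019}.

\begin{remark}
Several of these papers count states over all $H$ layers. We have replaced their $S$ by $HS$ when quoting their bounds.
\end{remark}

\begin{table}[t]
\caption{Regret bounds for adversarial losses, omitting logarithmic factors and terms independent of $K$. Each of our rates has a matching lower bound.}
\label{tab:comparison}
\begin{center}
\small
\begin{tabular}{|l|l|c|l|}
\hline
Reference & Feedback & Dynamics & Regret\\
\hline\hline
\citet{lancewicki2025} & aggregate, $G=1$ & known & $H^2\sqrt{SAK}+H^3\sqrt K$\\
\citet{lancewicki2025} & aggregate, $G=1$ & unknown & $H^3S\sqrt{AK}$\\
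\citet{levy2026} & aggregate, $G=1$ & unknown & $H^3\sqrt{SAK}$\\
\citet{li2026,zhang2026} & per-step, $G=1$ & unknown & $H^{3/2}\sqrt{SAK}$\\
\hline\hline
\textbf{This paper} & aggregate, $G\le S$ & both & $H^2\sqrt{SAK/G}$\\
 & aggregate, $S\le G\le HS$ & both & $H^2S\sqrt{AK}/G$\\
 & aggregate, $HS\le G\le HSA$ & both & $H^{3/2}\sqrt{SAK/G}$\\
 & aggregate, $G\ge HSA$ & both & $H\sqrt K$\\
\hline
\textbf{This paper} & with edits, $G\le HSA$ & both & $H^{3/2}\sqrt{SAK/G}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries}

The MDP has a state space $\calS$ of size $S\ge2$, an action space $\calA$ of size $A\ge 2$, a horizon $H\ge2$ and an initial state $\sinit$. A \emph{triple} $z=(h,s,a)$ consists of a step, a state and an action, with $s=\sinit$ if $h=1$. The set $\calZ$ of triples has size at most $d=HSA$. An \emph{edge} $e=(z,s')$ is a triple with $h<H$ followed by a state. The transition function $p$ gives a next-state distribution $p_z$, and we write $p(e)=p_z(s')$. Before play begins, an adversary fixes loss functions $\ell^1,\dots,\ell^K\in[0,1]^{\calZ}$.

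A trajectory is $\tau=(z_1,\dots,z_H)$ with $z_h=(h,s_h,a_h)$, and its \emph{total} is $\ell(\tau)=\sum_h\ell(z_h)$. It is \emph{feasible} if $p(e)>0$ for each of its edges. A Markov policy $\pi$ induces a distribution over trajectories, and a sample from it is a \emph{rollout}. The occupancy measure is $\mu^{\pi,p}(z)=\Pr[z\in\tau]$. We write $V_h^{\pi,p}(s;\ell)$ and $Q_h^{\pi,p}(s,a;\ell)$ for the usual expected losses-to-go. The \emph{advantage} is $\Delta^{\pi,p}(z;\ell)=Q_h^{\pi,p}(s,a;\ell)-V_h^{\pi,p}(s;\ell)$.

\paragraph{Learning protocol and Feedback.}
In episode $k$ the learner chooses a policy $\pi^k$ and sees $G$ independent rollouts $\tau_1,\dots,\tau_G$ of it. It then receives one of the following.
\begin{itemize}
\item \emph{Full information:} the function $\ell^k$.
\item \emph{Per-step feedback:} the value $\ell^k(z)$ for every visited triple.
\item \emph{Aggregate feedback:} the totals $\ell^k(\tau_1),\dots,\ell^k(\tau_G)$.
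\item \emph{Aggregate feedback with edits:} before any total is revealed, the learner names up to $G$ further feasible trajectories. It receives their totals along with those of the rollouts.
\end{itemize}
Feasibility is what makes edits nontrivial to use, since changing one action may force changes to many later states. The regret is
\[
R_K=\sum_{k=1}^K V_1^{\pi^k,p}(\sinit;\ell^k)-\sum_{k=1}^K V_1^{\pi^\star,p}(\sinit;\ell^k),
\]
where $\pi^\star$ minimizes the second sum. We write $\mu^\star=\mu^{\pi^\star,p}$.

\paragraph{Flows and the value difference lemma.}
A \emph{flow} $q$ lists the probabilities $q(z)$ and $q(e)$ of all triples and edges under some policy $\pi^q$ and some transition function $p^q$. The flows for which each $p^q(e)$ lies in a prescribed interval form a polytope \citep{jin2020}. Inner products and ratios of vectors are always taken over triples. Advantages average to zero under their own policy, so $\ip{q}{\Delta^{\pi^q,p}(\cdot;\ell)}=0$ even if $p^q\ne p$. The value difference lemma \citep{evendar2009} therefore reads
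\begin{equation}\label{eq:value-diff}
V_1^{\pi^q,p}(\sinit;\ell)-V_1^{\pi',p}(\sinit;\ell)=\ip{q-\mu^{\pi',p}}{\Delta^{\pi^q,p}(\cdot;\ell)}
\end{equation}
for every flow $q$ and policy $\pi'$.

\paragraph{Additional notations.}
We let $\iota=\log(dK)$, and a tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\iota$. The norm $\|\cdot\|$ is Euclidean, and $\Var(X)=\E\|X-\E X\|^2$ for a random vector $X$. The squared Hellinger distance is $\hel^2(\nu,\nu')=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$. As is customary, we assume that convex programs are solved exactly.

\section{Estimating the Policy Gradient}

Fix $\pi$ and $p$, and let $\tau$ be a rollout. For $z=(h,s,a)$, define the \emph{gradient} and the \emph{score} by
\[
g(z;\ell)=\mu^{\pi,p}(z)\,\Delta^{\pi,p}(z;\ell),\qquad
\phi_z(\tau)=\I\{s_h=s\}\big(\I\{a_h=a\}-\pi_h(a\mid s)\big).
\]
Each $\phi_z$ takes values in an interval of length one that contains zero, and $\|\phi\|^2\le 2H$. The next lemma is the classical policy gradient identity. It expresses the same cancellation of past losses as the $U$-function.

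\begin{lemma}\label{lem:pg}
For $z=(h,s,a)$, the variable $\phi_z(\tau)\ell(\tau)-\I\{z\in\tau\}\Delta^{\pi,p}(z;\ell)$ has mean zero given $(z_1,\dots,z_{h-1},s_h)$. In particular, $\E[\phi(\tau)\ell(\tau)]=g(\cdot;\ell)$.
\end{lemma}
\begin{proof}
Both terms vanish unless $s_h=s$. In that case $\phi_z$ has conditional mean zero, so the loss before step $h$ contributes nothing. The remaining loss contributes
\[
\sum_{a'}\pi_h(a'\mid s)\big(\I\{a'=a\}-\pi_h(a\mid s)\big)Q_h(s,a')=\pi_h(a\mid s)\Delta(z).\qedhere
\]
\end{proof}

The score can have squared norm of order $H$, but little of it remains after averaging over a likely event. The following is a form of Chang's inequality \citep[see][]{impagliazzo2014}.

\begin{lemma}\label{lem:chang}
For every event $E$ of positive probability, $\|\E[\phi\mid E]\|^2\le\log(1/\Pr[E])$. Hence, if $Y$ takes at most $N$ values, then $\E\|\E[\phi\mid Y]\|^2\le\log N$.
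\end{lemma}
\begin{proof}
Let $w\in\mathbb R^{\calZ}$, and let $w_h$ be its restriction to step $h$. Then $\ip{w}{\phi}$ is a sum of $H$ martingale differences. Given the past, the $h$-th of them lies in an interval of length at most $\sqrt2\|w_h\|$. Hoeffding's lemma gives $\E\exp\ip w\phi\le\exp(\|w\|^2/4)$. By Jensen's inequality,
$\Pr[E]\exp\ip{w}{\E[\phi\mid E]}\le\exp(\|w\|^2/4)$.
Taking $w=2\E[\phi\mid E]$ proves the first claim. Averaging it over the events $\{Y=y\}$ gives the entropy of $Y$, which is at most $\log N$.
\end{proof}

\begin{definition}\label{def:est}
An \emph{estimator with variance $\calV$} receives a policy $\pi$, a transition function $p$ and the feedback of one episode. It always outputs a vector $\hat g$ with $\|\hat g\|_\infty\le2H\iota$. If the rollouts are drawn from $(\pi,p)$, then for every loss function $\ell$,
\[
\E\hat g=g(\cdot;\ell)\qquad\text{and}\qquad\Var(\hat g)\le\calV .
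\]
\end{definition}

Full information gives $\calV=0$. With per-step feedback, we can average $\sum_h\E[\phi\mid z_h]\,\ell(z_h)$ over the rollouts, and \Cref{lem:pg,lem:chang} give $\calV\le H^2\log(SA)/G$. With aggregate feedback, averaging $\phi(\tau)\ell(\tau)$ gives only $\calV\le 2H^3/G$. We improve on this in two ways.

\subsection{The regression estimator}

We fit a loss function $\theta\in[0,1]^{[H]\times\calS}$ that ignores the action. Start from $\theta_1=0$. For $i=1,\dots,G$, let $r_i=\ell(\tau_i)-\theta_i(\tau_i)$. Obtain $\theta_{i+1}$ by adding $r_i/(2H)$ to the $H$ entries visited by $\tau_i$ and clipping to $[0,1]$. The estimator is
\[
\hat g=\frac1G\sum_{i=1}^G\Big(g(\cdot;\theta_i)+r_i\,\phi(\tau_i)\Big),
\]
where $g(\cdot;\theta_i)$ is computed by dynamic programming.

\begin{lemma}\label{lem:regression}
The regression estimator has variance at most $4\kappa^2H^2/G$.
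\end{lemma}
\begin{proof}
We have $|r_i|\le H$ and $\|\hat g\|_\infty\le2H$. By \Cref{lem:pg}, the $i$-th summand has mean $g(\cdot;\ell)$ given the earlier rollouts. So $\hat g$ is unbiased, and $\Var(\hat g)\le 2HG^{-2}\sum_i\E r_i^2$.

Let $\theta^\star(h,s)=\sum_a\pi_h(a\mid s)\ell(h,s,a)$ and $y_i=\ell(\tau_i)-\theta^\star(\tau_i)$. Each $y_i$ is a sum of $H$ martingale differences of variance at most $1/4$, so $\E y_i^2\le H/4$. We now follow the analysis of the Widrow--Hoff rule \citep{cesabianchi1996}. Clipping does not increase the distance to $\theta^\star$, so
\[
\|\theta_{i+1}-\theta^\star\|^2-\|\theta_i-\theta^\star\|^2\le\frac{r_i(y_i-r_i)}H+\frac{r_i^2}{4H}\le\frac{y_i^2-r_i^2/2}{H}.
\]
Since $\|\theta^\star\|^2\le HS$, summing gives $\sum_i\E r_i^2\le2H^2S+GH/2$. Also $\sum_i\E r_i^2\le GH^2$. Together these yield $\Var(\hat g)\le \frac{H^2}{G}(1+4H\min\{1,S/G\})$.
\end{proof}

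\subsection{The bridge estimator}

Let $J=\lceil\log_2H\rceil+1$. For $0\le j<J$, let $Y_j(\tau)$ be the list of states of $\tau$ at the steps $h\equiv1\pmod{2^{J-1-j}}$, and let $Y_J(\tau)=\tau$. Thus $Y_0$ is constant, and each $Y_j$ determines $Y_{j-1}$. Define $M_j=\E[\phi\mid Y_j]$, so that $M_0=0$ and $M_J=\phi$.

Given a rollout $\tau$, draw $j$ uniformly from $[J]$. Draw the edit $\tau'$ from the rollout distribution conditioned on $Y_{j-1}(\tau')=Y_{j-1}(\tau)$, and form
\begin{equation}\label{eq:bridge}
J\,\big(M_j(\tau)-M_{j-1}(\tau)\big)\big(\ell(\tau)-\ell(\tau')\big).
\end{equation}
The estimator averages \eqref{eq:bridge} over the $G$ rollouts, using independent randomness for each. The forward-backward recursion computes $M_j$ and samples $\tau'$ in polynomial time. The edit has exactly the distribution of a rollout, so it is feasible. It differs from an additional rollout only in how it is coupled with $\tau$.

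\begin{lemma}\label{lem:bridge}
The bridge estimator has variance $O(H^2\iota^4/G)$.
\end{lemma}
\begin{proof}
It suffices to treat $G=1$. The coordinates of \eqref{eq:bridge} are at most $JH\le2H\iota$ in absolute value.

Fix $j$. Given $Y_{j-1}$, the edit is independent of $\tau$ and $M_j-M_{j-1}$ has mean zero. So $\ell(\tau')$ does not contribute to the expectation. Averaging over $j$ gives
$\sum_j\E[(M_j-M_{j-1})\ell(\tau)]=\E[\phi(\tau)\ell(\tau)]=g(\cdot;\ell)$.

Fix $j$ again and let $Z=\ell(\tau)-\ell(\tau')$. The steps recorded in $Y_{j-1}$ cut a trajectory into at most $2^{j-1}$ pieces, each of length at most $2^{J-j}\le 4H2^{-j}$. By the Markov property, the pieces of $\tau$ and $\tau'$ are independent given $Y_{j-1}$. Hence $Z$ is conditionally a sum of at most $2^{j-1}$ independent centered terms, each bounded by $4H2^{-j}$. Hoeffding's inequality gives
\[
\Pr\big[Z^2>16H^22^{-j}\log(2H)\big]\le1/H.
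\]
On the other hand, $Y_j$ takes at most $(SA)^{2^j}$ values. By \Cref{lem:chang},
\[
\E\|M_j-M_{j-1}\|^2\le\E\|M_j\|^2\le2^j\log(SA).
\]
We always have $\|M_j-M_{j-1}\|^2\le8H$ and $Z^2\le H^2$. Therefore
\[
\E\big[\|M_j-M_{j-1}\|^2Z^2\big]\le16H^2\log(2H)\log(SA)+8H^2 .
\]
This holds for every $j$, and multiplying by $J^2$ proves the lemma.
\end{proof}

\section{Known Dynamics}

\Cref{alg:known} runs mirror descent on the set $\calQ$ of flows with transition function $p$, after deleting the triples that no policy reaches. Its divergence is
\begin{equation}\label{eq:div}
D(u,q)=\frac1\eta\sum_z\Big(\frac{u(z)}{q(z)}-1-\log\frac{u(z)}{q(z)}\Big)+\frac1\alpha\sum_zu(z)\log\frac{u(z)}{q(z)}.
\end{equation}
The first term controls the noise in the estimator, and the second controls its mean.

\begin{algorithm}[t]
\caption{Mirror Descent with a Gradient Estimator and Known Transition Function}
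\label{alg:known}
\begin{algorithmic}
\STATE \textbf{Input:} an estimator, learning rates $\eta,\alpha>0$.
\STATE \textbf{Initialization:} let $q^1$ maximize $\sum_z\log q(z)$ over $\calQ$.
\FOR{$k=1,\dots,K$}
\STATE Play $\pi^k=\pi^{q^k}$ and run the estimator with $(\pi^k,p)$ to obtain $\hat g^k$.
\STATE $q^{k+1}=\argmin_{q\in\calQ}\ \ip{q}{\hat g^k/q^k}+D(q,q^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Given an estimator with variance $\calV$, run \Cref{alg:known} with $\alpha=\sqrt{\iota/K}$ and $\eta=\min\{\sqrt{d\iota/(\calV K)},\,1/(6H\iota)\}$. Then
\[
\E R_K=O\big(\sqrt{d\,\calV K\iota}+H\sqrt{K\iota}+Hd\iota^2\big).
\]
In particular, for $K\ge d^2$ the expected regret is $\tilde O(\rate(\kappa))$ under aggregate feedback and $\tilde O(\rate(1))$ with edits.
\end{theorem}

\begin{proof}
Let $u=(1-1/K)\mu^\star+q^1/K$. Replacing $\mu^\star$ by $u$ changes the regret by at most $H$. The optimality condition for $q^1$ is $\sum_z(u(z)/q^1(z)-1)\le0$, which also gives $u/q^1\le d$. Since $q^1/u\le K$, we get $D(u,q^1)\le d\iota/\eta+H\iota/\alpha$.

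Let $\Delta^k$ and $g^k$ be the advantage and the gradient in episode $k$. Then $\hat g^k/q^k=\Delta^k+(\hat g^k-g^k)/q^k$, and $\eta\|\hat g^k-g^k\|_\infty\le1/2$. The one-step bound for mirror descent (\Cref{lem:omd}) gives
\[
\ip{q^k-u}{\hat g^k/q^k}\le D(u,q^k)-D(u,q^{k+1})+\eta\|\hat g^k-g^k\|^2+\alpha H .
\]
The conditional mean of the left side is $\ip{q^k-u}{\Delta^k}$. Summing and using \eqref{eq:value-diff},
\[
\E R_K\le d\iota/\eta+\eta\calV K+H\iota/\alpha+\alpha HK+H.
\]
This proves the first claim. The second follows from \Cref{lem:regression,lem:bridge}.
\end{proof}

\section{Unknown Dynamics}

We now optimize over all flows whose transition function is plausible, and run the estimator with the transition function of the current flow. We may assume $G\le d$, since $d$ rollouts already give the rate $H\sqrt K$ and further ones can be ignored. Set
\begin{gather*}
\bar\calV=\calV+H^2\iota/G,\qquad\eta=\sqrt{d\iota/(\bar\calV K)},\qquad\alpha=\sqrt{\iota/K},\\
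\gamma=K^{-1/20},\qquad W=\lceil K^{1/4}\rceil,\qquad\delta=(dK)^{-2}.
\end{gather*}

A \emph{round} is a pair of consecutive episodes played with the same policy. A fair coin makes one of them the \emph{loss episode}, which goes to the estimator. The other is the \emph{model episode}, of which only the transitions are used. A \emph{block} consists of $W$ rounds.

Let $\lambda_b(z)$ be one plus the number of rollouts that visited $z$ before block $b$. Let $\bar p_b$ be the empirical transition function of all earlier rollouts, set to zero at unvisited triples. The confidence set $\calP_b$ contains the transition functions $p'$ such that, for all edges $e=(z,s')$ and all $b'\le b$,
\[
p'(e)\ge\delta/S\qquad\text{and}\qquad\big|\sqrt{p'(e)}-\sqrt{\bar p_{b'}(e)}\big|\le5\sqrt{\iota/\lambda_{b'}(z)} .
\]
Let $\calQ_b$ be the corresponding polytope of flows. We add to \eqref{eq:div} a term that slows down changes of the transition function:
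\begin{equation}\label{eq:divb}
D_b(u,q)=D(u,q)+\sum_z\lambda_b(z)\,u(z)\KL(p^u_z\,\|\,p^q_z).
\end{equation}
Sums that involve transitions range over triples with $h<H$. We write $\mathrm{Step}_b(q,v)$ for the minimizer of $\ip{q'}{v}+D_b(q',q)$ over $q'\in\calQ_b$.

It remains to define the correction. It involves only the set $\calE_b$ of \emph{heavy} edges, those whose flow is at least $\gamma$ at the start of the block. Consider a round $t$ with flow $q^t$, and let $\hat p^t=p^{q^t}$. Let $\ell^t$, $\tau_1,\dots,\tau_G$ and $\hat g^t$ be the loss function, rollouts and estimate of its loss episode. For a candidate transition function $p'$, define
\begin{align}
\sigma(\tau)&=\sum_{e\in\tau\cap\calE_b}\Big(\frac{p'(e)}{\hat p^t(e)}-1\Big),\nonumber\\
c^t(p')(z)&=\sigma(\tau_1)\,\phi_z(\tau_1)\,\ell^t(\tau_1)-\Big(\sum_{i=1}^G\sigma(\tau_i)+\hat\E[\sigma(\tau)\mid z\in\tau]\Big)\hat g^t(z).\label{eq:corr}
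\end{align}
Here $\phi$ is the score of $\pi^{q^t}$, and $\hat\E$ is the expectation when rollouts are drawn from $(\pi^{q^t},\hat p^t)$. The vector $c^t(p')$ is affine in $p'$ and can be computed from the feedback.

The bridge estimator needs one modification, because the learner no longer knows which edges are feasible. If any sampled edit contains an edge that was not observed before the current block, the learner submits no edits and sets $\hat g^t=0$.

\begin{algorithm}[t]
\caption{Mirror Descent with a Gradient Estimator and Unknown Transition Function}
\label{alg:unknown}
\begin{algorithmic}
\STATE \textbf{Input:} an estimator with variance $\calV$.
\STATE \textbf{Initialization:} let $q$ be the flow of the uniform policy and uniform transitions.
\FOR{blocks $b=1,2,\dots$}
\STATE If $b>1$, set $q\leftarrow\argmin_{q'\in\calQ_b}D_{b-1}(q',q)$. (If $\calQ_b=\emptyset$, play arbitrarily from now on.)
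\STATE Set $\omega_b=\sum_zq(z)/\lambda_b(z)$, \ $\beta_b=\gamma^{1/4}\sqrt{\omega_b}$, \ $\calE_b=\{e:q(e)\ge\gamma\}$.
\IF{$\omega_b>1/W$}
\STATE \emph{Idle block:} play $\pi^q$ for $W$ rounds.
\ELSE
\FOR{each round $t$ of this \emph{active block}}
\STATE Set $q^t=q$ and play $\pi^{q}$. Run the estimator with $(\pi^q,p^q)$ on the loss episode to get $\hat g^t$.
\STATE $q\leftarrow\mathrm{Step}_b\big(q,(\hat g^t-\beta_b)/q\big)$.
\ENDFOR
\STATE Let $\tilde p$ be the empirical transition function of this block's model episodes (uniform at unvisited triples).
\STATE Set $C_b=\sum_tc^t(\tilde p)$ and $q\leftarrow\mathrm{Step}_b(q,C_b/q)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
There is a universal constant $c_0$ such that the following holds for $K\ge d^{c_0}$. Given an estimator with variance $\calV$ that uses $G\le d$ rollouts, \Cref{alg:unknown} guarantees
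\[
\E R_K=O\Big(\sqrt{d\,(\calV+H^2\iota/G)\,K\iota}+H\sqrt{K\iota}\Big).
\]
The same bound holds for the modified bridge estimator. In particular, for every $G$, the expected regret is $\tilde O(\rate(\kappa))$ under aggregate feedback. It is $\tilde O(\rate(1))$ with edits, with per-step feedback, and with full information.
\end{theorem}

At $G=1$, the aggregate bound is smaller than that of \citet{levy2026} by a factor of $H$. The per-step bound at $G=1$ recovers the leading term of \citet{li2026} and \citet{zhang2026}, although we need a much larger $K$.

\begin{proof}[Proof sketch]
The complete proof is in \Cref{app:unknown}. When $p'=p$, the function $1+\sigma$ is a first-order approximation of the likelihood ratio between true and modeled rollouts. The three terms of \eqref{eq:corr} then account for the change in the gradient, in the mean of the estimator, and in the visit probability of $z$. As a result, $\hat g^t+c^t(p)$ estimates $q^t$ times the \emph{true} advantage, with an error small enough for the bonus $\beta_b$ to absorb.

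The learner cannot compute $c^t(p)$. However, the model episodes do not affect play within their block and $c^t$ is affine, so $c^t(\tilde p)$ has the same mean. The cost is the variance of $C_b$, which we bound by $O(W\bar\calV)$ up to a negligible term. Bessel's inequality handles the part of this variance that comes from the estimator. \Cref{lem:chang} and the law of total variance handle the rest.
\end{proof}

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $H\ge4$, $S,A\ge2$, $G\ge1$ and $K\ge H^2SA$. Even under known dynamics, every learner has worst-case expected regret $\Omega(\rate(\kappa)/\iota)$ under aggregate feedback, and $\Omega(\rate(1)/\iota)$ with edits.
\end{theorem}

The proof is in \Cref{app:lower}. Following \citet{lancewicki2025}, we place a bandit problem at each state of many steps. Following \citet{shamir2015} and \citet{cohen2017}, we hide the good actions behind large correlated noise. The new difficulty is that the learner can cancel common noise by subtracting totals. We therefore divide the second half of the horizon into $m=\tilde\Theta(1+G/S)$ segments. In each segment a rollout is held in a random state that has its own noise. With high probability, every unit-norm combination of the $G$ totals then retains noise of variance $\tilde\Omega(H^2/m)$.

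To compare with richer feedback we use the following known bound.

\begin{lemma}[\citealp{domingues2021}]\label{lem:domingues}
There is a universal constant $c_1$ such that, if $S,A\ge c_1$, $H\ge c_1\log S$ and $T\ge HSA$, every learner that plays $T$ single rollouts under unknown dynamics has worst-case expected regret $\Omega(\sqrt{H^3SAT})$. This holds even for a fixed and known loss function.
\end{lemma}

\begin{corollary}[The price of aggregate feedback]
Let $S,A\ge c_1$, $H\ge\max\{4,c_1\log S\}$ and $K\ge d^{c_0}$, and let the dynamics be unknown. The minimax regret is $\tilde\Theta(\rate(1))$ with full information, with per-step feedback, and with edits. Under aggregate feedback alone it is larger by a factor of $\tilde\Theta(\kappa)$.
\end{corollary}
\begin{proof}
A learner with $G$ rollouts per episode is a learner for $T=GK$ single rollouts, with regret $GR_K$. By \Cref{lem:domingues}, $\E R_K=\Omega(H^{3/2}\sqrt{SAK/G})$ even with full information. The bound $\Omega(H\sqrt K)$ in \Cref{app:lower} also holds with full information. The remaining bounds are \Cref{thm:unknown,thm:lower}. Finally, $\rate(\kappa)=\Theta(\kappa\,\rate(1))$, because the second term of \eqref{eq:rate} dominates when $G\le d$, and $\kappa\le\sqrt2$ otherwise.
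\end{proof}

\section{Discussion and Future Work}

We determined how far comparisons between trajectories can replace per-step feedback in tabular MDPs. Under unknown dynamics, independent rollouts replace it only in groups of size about $HS$, whereas one edit per rollout suffices at any group size. The variance of the bridge estimator depends only logarithmically on the number of states, which suggests studying it with function approximation. The obstacle there is sampling a path between two prescribed states. It also remains open to obtain high-probability bounds, to replace the convex programs by closed-form policy updates, and to reduce the exponent $c_0$.

\appendix

\section{Unknown Dynamics}\label{app:unknown}

In this appendix, $O^*(x)$ denotes a quantity of absolute value at most $C(d\iota)^Cx$ for a universal constant $C$. For vectors the bound applies to each coordinate. The notation is used finitely many times. We can therefore choose $c_0\ge2$ so large that, for $K\ge d^{c_0}$, each quantity of the form $O^*(\gamma^{1/4})$ below is smaller than any fixed constant we need. Since estimators are bounded, we may assume $\calV=O^*(1)$. Also $\bar\calV\ge1/d$, so $\eta=O^*(K^{-1/2})$.

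\subsection{Good event and regret decomposition}

The policy of a round is independent of that round's coin. So the expected regret over complete rounds is twice the expected regret against $\pi^\star$ over their loss episodes. We condition on all the coins, which fixes the loss functions $\ell^t$ of the loss episodes. We discard the episodes after the last complete block, at a cost of $O(HW)$.

Call block $b$ \emph{good} if $|\sqrt{p(e)}-\sqrt{\bar p_{b'}(e)}|\le4\sqrt{\iota/\lambda_{b'}(z)}$ for all $e=(z,s')$ and $b'\le b$. This is determined when the block starts. There are at most $d^2$ edges and $dK$ possible positive counts. By \Cref{lem:standard}(a) with $x=8\iota$, all blocks are good except with probability $2(dK)^{-5}$. We may therefore restrict all sums to good blocks, at a cost of $O(1)$.

The comparator $u$ is the flow of the policy $(1-\delta)\pi^\star+\delta/A$ and the transition function $(1-\delta)p+\delta/S$. It lies in $\calQ_b$ for every good block, because $\sqrt\delta\le\lambda_b(z)^{-1/2}$. Moreover $u(z)\ge\delta^2/(SA)$ and $\|u-\mu^\star\|_1\le4H^2\delta$. Replacing $\mu^\star$ by $u$ in \eqref{eq:value-diff} thus costs $O(H)$ in total.

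When a block $b$ is fixed, we condition on the history before it and drop $b$ from $\omega,\beta,\lambda,\calE$. Let $q^0$ be the flow that defines $\omega$, and let $\qend$ be the flow just before the correction step. For a round $t$ we use the following notation.
\begin{center}
\begin{tabular}{l|ll}
 & under $p$ & under $\hat p=\hat p^t$\\
\hline
rollout distribution & $\nu$ & $\hat\nu$\\
occupancy measure & $\mu^t$ & $q^t$\\
advantage for $\ell^t$ & $\Delta^t$ & $\hat\Delta$\\
expectation over the loss episode & $\E_t$ & $\hat\E$
\end{tabular}
\end{center}
We also write $g^t(z)=q^t(z)\hat\Delta(z)$.

By \eqref{eq:value-diff}, the regret of an active block against $u$ is $\textsc{Bias}_b+\textsc{Reg}_b+\textsc{Bonus}_b$, where
\begin{align*}
\textsc{Bias}_b&=\sum_t\ip{q^t-u}{\Delta^t-\hat g^t/q^t}-\ip{\qend-u}{C_b/\qend},\\
\textsc{Reg}_b&=\sum_t\ip{q^t-u}{(\hat g^t-\beta)/q^t}+\ip{\qend-u}{C_b/\qend},\\
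\textsc{Bonus}_b&=\beta\sum_{t,z}\big(1-u(z)/q^t(z)\big).
\end{align*}

In a good block, any $p',p''\in\calP_b\cup\{p\}$ satisfy
\begin{equation}\label{eq:width}
\big(\sqrt{p'(e)}-\sqrt{p''(e)}\big)^2\le100\iota/\lambda(z)\qquad\text{for all }e=(z,s').
\end{equation}
In an active block we also have $\omega\le1/W\le\gamma^5$. In particular $\omega/\gamma\le\sqrt{\gamma\omega}$.

\begin{lemma}\label{lem:close}
The following hold in every round $t$ of an active block.
\begin{enumerate}
\item[(a)] The ratios $q^t(z)/q^0(z)$ and $\qend(z)/q^0(z)$ are $1+O^*(\gamma^5)$.
\item[(b)] Each of $\sum_zq^t(z)\|p_z-\hat p_z\|_1$, \ $\|\nu^{\otimes G}-\hat\nu^{\otimes G}\|_1$ and $|\sqrt{\mu^t(z)}-\sqrt{q^t(z)}|$ is $O^*(\sqrt\omega)$.
\item[(c)] If $e\in\calE$, then $q^t(e)\ge\gamma/2$ and $p(e)/\hat p(e)=1+O^*(\sqrt{\omega/\gamma})$.
\item[(d)] If $e=(z,s')\notin\calE$, then $q^t(e)\le2\gamma$ and $q^t(z)|p(e)-\hat p(e)|=O^*(\sqrt{\gamma\omega})$.
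\item[(e)] $\hat\E\hat g^t=g^t+O^*(\omega)$ and $\hat\E\|\hat g^t-g^t\|^2\le\calV+O^*(\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \Cref{lem:omd}(b), one round changes $q(z)$ by a factor of $1+O^*(K^{-1/2})$. Since $WK^{-1/2}=O(\gamma^5)$, this gives (a).

Part (a) and \eqref{eq:width} imply
\begin{equation}\label{eq:width2}
\sqrt{q^t(z)}\,\big|\sqrt{p'(e)}-\sqrt{p''(e)}\big|=O^*(\sqrt\omega).
\end{equation}
This gives the first bound in (b). With \Cref{lem:hellinger} it gives $\hel(\nu,\hat\nu)=O^*(\sqrt\omega)$, and the other two bounds follow.

By (a) and \eqref{eq:width2}, $q^t(e)-q^0(e)=O^*(\gamma^{5/2})$. This proves the bounds on $q^t(e)$ in (c) and (d). Now take $p'=p$ and $p''=\hat p$ in \eqref{eq:width2}. Dividing by $\sqrt{q^t(e)}$ completes (c). Multiplying by $\sqrt{q^t(z)}(\sqrt{p(e)}+\sqrt{\hat p(e)})=2\sqrt{q^t(e)}+O^*(\sqrt\omega)$ completes (d).

Part (e) is \Cref{def:est}, except for the modified bridge estimator. For that estimator, each edit has distribution $\hat\nu$ under $\hat\E$, and an unobserved edge has $\hat p(e)\le25\iota/\lambda(z)$. So the modification is triggered with probability $O^*(\omega)$, and (e) follows from boundedness.
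\end{proof}

Since $\hat p(e)\ge q^t(e)$, part (c) gives
\begin{equation}\label{eq:csize}
c^t(p)=O^*(\sqrt{\omega/\gamma})\qquad\text{and}\qquad c^t(\tilde p)=O^*(1/\gamma).
\end{equation}

\paragraph{The held-out estimate.}
Let $\mathcal L$ denote the block's loss episodes together with the estimator's randomness. It determines all the flows $q^t$ and $\qend$. Given $\mathcal L$, the model rollouts are independent. The number $N(z)$ of them that visit $z$ is a sum of independent Bernoulli variables, with mean $\bar N(z)=G\sum_t\mu^t(z)$.

In an active block, only the triples with $q^0(z)\ge\gamma$ can have heavy edges, so only their rows of $\tilde p$ are used. For these triples, \Cref{lem:close}(a,b) gives
\begin{equation}\label{eq:count}
\bar N(z)\ge GWq^0(z)/2\ge K^{1/5}/2 .
\end{equation}
We analyze the process in which $\tilde p_z$ is set to $p_z$ whenever $N(z)=0$. It plays the same policies as the algorithm except with probability $dK\exp(-K^{1/5}/2)$, which costs $O(1)$.

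Condition further on the model rollouts up to and including the actions at step $h$. The next states are then independent draws from the true transition function. It follows that, given $\mathcal L$, the errors $\tilde p_z-p_z$ have mean zero and are uncorrelated across triples. Also, for any vectors $\Gamma_e$ determined by $\mathcal L$,
\begin{equation}\label{eq:heldout}
\E\Big[\Big\|\sum_e(\tilde p(e)-p(e))\Gamma_e\Big\|^2\,\Big|\,\mathcal L\Big]=\sum_z\E\Big[\frac{\I\{N(z)>0\}}{N(z)}\,\Big|\,\mathcal L\Big]\Var_{s'\sim p_z}\big(\Gamma_{(z,s')}\big).
\end{equation}

\begin{lemma}\label{lem:pigeon}
$\E\sum_b\min\{1,W\omega_b\}=O^*(1)$.
\end{lemma}
\begin{proof}
Fix a block, idle or active, and let $f(\tau)=\sum_h1/\lambda(z_h)\le H$. In each round $q^t\ge q^0/2$, so $\omega\le2\E_{\hat\nu}f$. The pointwise bound $\hat\nu\le2\nu+2(\sqrt{\hat\nu}-\sqrt\nu)^2$ gives $\E_{\hat\nu}f\le2\E_\nu f+2H\hel^2(\nu,\hat\nu)$. By \Cref{lem:hellinger} and \eqref{eq:width}, $\hel^2(\nu,\hat\nu)=O^*(\E_\nu f)$. Summing over the rounds,
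\[
W\omega=O^*\Big(\sum_z\bar N(z)/\lambda(z)\Big).
\]
By \Cref{lem:standard}(b),
\[
\min\Big\{1,\frac{\bar N(z)}{\lambda(z)}\Big\}\le4\E\Big[\min\Big\{1,\frac{N(z)}{\lambda(z)}\Big\}\,\Big|\,\mathcal L\Big]\le4\E\Big[\log_2\frac{\lambda_{b+1}(z)}{\lambda_b(z)}\,\Big|\,\mathcal L\Big].
\]
For each triple, the logarithms telescope over the blocks to $O(\iota)$.
\end{proof}

\subsection{Bound on \textsc{Bias} and \textsc{Bonus}}

For a round $t$, define the vector-valued function
\[
\Xi_0(\tau)(z)=\phi_z(\tau)\ell^t(\tau)-\I\{z\in\tau\}\hat\Delta(z).
\]
Applying \Cref{lem:pg} under each of the two transition functions gives
\begin{equation}\label{eq:xi}
\E_{\hat\nu}\Xi_0=0,\qquad\E_\nu\Xi_0(z)=\mu^t(z)\big(\Delta^t(z)-\hat\Delta(z)\big).
\end{equation}

\begin{lemma}\label{lem:firstorder}
In an active block, $\E_t[\hat g^t(z)+c^t(p)(z)]=q^t(z)\Delta^t(z)+O^*(\sqrt{\gamma\omega})$.
\end{lemma}
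\begin{proof}
Let $\varepsilon=\sqrt{\gamma\omega}$, and let $\sigma$ be defined with $p'=p$. We first show that
\begin{equation}\label{eq:lin}
\Big\|\nu^{\otimes G}-\Big(1+\sum_i\sigma(\tau_i)\Big)\hat\nu^{\otimes G}\Big\|_1=O^*(\varepsilon),
\end{equation}
and likewise for a single rollout. Let $\nu^\circ$ be the measure on trajectories obtained by using the factors $p(e)$ on heavy edges and $\hat p(e)$ on the others. It need not have mass one. By \Cref{lem:close}(c), the density of $(\nu^\circ)^{\otimes G}$ with respect to $\hat\nu^{\otimes G}$ is a product of at most $GH$ factors $1+O^*(\sqrt{\omega/\gamma})$. So it equals $1+\sum_i\sigma(\tau_i)+O^*(\omega/\gamma)$, and every partial product is at most $2$.

Now pass from $\nu^\circ$ to $\nu$ one step at a time, keeping the modified factors before the current step and the true ones after it. By \Cref{lem:close}(d),
\[
\|\nu-\nu^\circ\|_1\le\sum_{e=(z,s')\notin\calE}2q^t(z)|p(e)-\hat p(e)|=O^*(\varepsilon).
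\]
Taking $G$-fold products multiplies this by at most $2G$. This proves \eqref{eq:lin}.

By \eqref{eq:lin} and \Cref{lem:close}(e),
\[
\E_t\hat g^t=g^t+\hat\E\Big[\hat g^t\sum_i\sigma(\tau_i)\Big]+O^*(\varepsilon).
\]
By \eqref{eq:csize} and \Cref{lem:close}(b), $\E_tc^t(p)=\hat\E c^t(p)+O^*(\varepsilon)$. Moreover,
$\hat\E[\sigma\mid z\in\tau]\,g^t(z)=\E_{\hat\nu}[\sigma\,\I\{z\in\tau\}]\hat\Delta(z)$. So the definition \eqref{eq:corr} gives
\[
\E_tc^t(p)=\E_{\hat\nu}[\sigma\,\Xi_0]-\hat\E\Big[\hat g^t\sum_i\sigma(\tau_i)\Big]+O^*(\varepsilon).
\]
By \eqref{eq:lin} and \eqref{eq:xi}, $\E_{\hat\nu}[\sigma\,\Xi_0]=\E_\nu\Xi_0+O^*(\varepsilon)$. Adding the last two displays, we get coordinatewise
\[
\E_t[\hat g^t+c^t(p)]=q^t\hat\Delta+\mu^t(\Delta^t-\hat\Delta)+O^*(\varepsilon)=q^t\Delta^t+(\mu^t-q^t)(\Delta^t-\hat\Delta)+O^*(\varepsilon).
\]

It remains to bound the product. \Cref{lem:close}(b) gives $\mu^t(z)-q^t(z)=O^*(\sqrt{\mu^t(z)\omega}+\omega)$. If $\mu^t(z)\le\gamma$, this is already $O^*(\varepsilon)$. Otherwise, \eqref{eq:xi} and \Cref{lem:close}(b) give $\Delta^t(z)-\hat\Delta(z)=O^*(\sqrt\omega/\gamma)$, so the product is $O^*(\omega/\gamma)=O^*(\varepsilon)$.
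\end{proof}

\begin{lemma}\label{lem:bias}
$\E\sum_{b\text{ active}}(\textsc{Bias}_b+\textsc{Bonus}_b)\le\sqrt K$.
\end{lemma}
\begin{proof}
Fix an active block. Since $c^t$ is affine, $\E[C_b\mid\mathcal L]=\sum_tc^t(p)$. Therefore
\[
\E\,\textsc{Bias}_b=\E\sum_{t,z}\Big[\Big(1-\frac u{q^t}\Big)\big(q^t\Delta^t-\hat g^t-c^t(p)\big)+\frac u{q^t}\Big(\frac{q^t}{\qend}-1\Big)c^t(p)\Big](z).
\]
We apply \Cref{lem:firstorder} to the first term, and \Cref{lem:close}(a) and \eqref{eq:csize} to the second. This gives
\[
\E\,\textsc{Bias}_b\le O^*(\sqrt{\gamma\omega})\,\E\sum_{t,z}\Big(1+\frac{u(z)}{q^t(z)}\Big)\le\beta\,\E\sum_{t,z}\Big(1+\frac{u(z)}{q^t(z)}\Big).
\]
The terms containing $u$ cancel against $\textsc{Bonus}_b$, leaving at most $2dW\beta$. By the Cauchy--Schwarz inequality and \Cref{lem:pigeon},
\[
\E\sum_{b\text{ active}}2dW\beta_b\le2d\gamma^{1/4}\sqrt{K\,\E\sum_{b\text{ active}}W\omega_b}=O^*(\gamma^{1/4})\sqrt K\le\sqrt K.\qedhere
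\]
\end{proof}

\subsection{Bound on \textsc{Reg}}

Fix a round $t$. The following quantity measures how sensitive the mean of a vector-valued function $\Xi(\tau)$ is to the transition function:
\[
\calI(\Xi)=\sum_zq^t(z)\Var_{s'\sim\hat p_z}\Big(\E_{\hat\nu}\big[\Xi\mid(z,s')\in\tau\big]\Big).
\]
Its square root is a seminorm. Let $\psi_i(\tau)=\hat\E[\hat g^t\mid\tau_i=\tau]$ and $\Xi^t=\Xi_0-\sum_{i=1}^G\psi_i$.

\begin{lemma}\label{lem:influence}
In an active block, $\calI(\Xi^t)=O(G\bar\calV)$.
\end{lemma}
\begin{proof}
All expectations are under $\hat p$. For each $h$, consider the space of functions of $(z_h,s_{h+1})$ that have mean zero given $z_h$. By the Markov property, these spaces are orthogonal to each other and to the constants. The projection of $\Xi$ on the $h$-th space is $\E[\Xi\mid z_h,s_{h+1}]-\E[\Xi\mid z_h]$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
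\calI(\Xi)\le\Var(\Xi).
\end{equation}
The rollouts are independent, so Bessel's inequality also gives $\sum_i\Var(\psi_i)\le\Var(\hat g^t)$. By \Cref{lem:close}(e),
\[
\calI\Big(\sum_i\psi_i\Big)\le G\sum_i\Var(\psi_i)\le G\big(\calV+O^*(\omega)\big)=O(G\bar\calV).
\]

For $\Xi_0$, the bound \eqref{eq:bessel} would lose a factor of $H$, so we compute directly. Let $\hat V$ be the value function under $\hat p$. We claim that
\[
\E[\Xi_0\mid z_h,s_{h+1}]=\E[\phi\mid z_h]\,\hat V_{h+1}(s_{h+1})+\text{a function of }z_h.
\]
For a coordinate at a step after $h$, the left side is zero by \Cref{lem:pg}, and so is $\E[\phi\mid z_h]$. For a coordinate at a step up to $h$, the claim holds because the past and the future are independent given $z_h$.

Write $v(z)=\Var_{s'\sim\hat p_z}(\hat V_{h+1}(s'))\le H^2$. Applying \eqref{eq:bessel} to $\ell^t(\tau)$ gives $\sum_zq^t(z)v(z)\le H^2$. By \Cref{lem:chang} and the inequality $x\log(1/x)\le x\log d+1/d$,
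\[
\calI(\Xi_0)=\sum_zq^t(z)\,\|\E[\phi\mid z\in\tau]\|^2\,v(z)\le\sum_zq^t(z)\log\frac1{q^t(z)}\,v(z)\le H^2(\log d+1).
\]
This is $O(G\bar\calV)$ as well.
\end{proof}

\begin{lemma}\label{lem:corrvar}
In an active block, $\E\|C_b\|^2\le O(W\bar\calV)+O^*(W^2\omega/\gamma)$.
\end{lemma}
\begin{proof}
Let the vector $\hat\Gamma^t_e$ be the coefficient of $p'(e)$ in $c^t(p')$. It is zero for $e\notin\calE$ and $O^*(1/\gamma)$ for $e\in\calE$. We have
\[
C_b=\sum_tc^t(p)+\sum_e(\tilde p(e)-p(e))\sum_t\hat\Gamma^t_e .
\]
By \eqref{eq:csize}, the first sum has squared norm $O^*(W^2\omega/\gamma)$. For the second, define a seminorm on arrays $\Gamma=(\Gamma_e)$ by
\[
\|\Gamma\|_\circ^2=\sum_{z:\,q^0(z)\ge\gamma}\frac1{q^0(z)}\Var_{s'\sim p_z}\big(\Gamma_{(z,s')}\big).
\]
It is induced by a positive semidefinite bilinear form, and $\|\Gamma\|_\circ^2=O^*(\|\Gamma\|_\infty^2/\gamma)$. By \eqref{eq:heldout}, \eqref{eq:count} and \Cref{lem:standard}(b), the second sum has second moment at most $\frac4{GW}\E\|\sum_t\hat\Gamma^t\|_\circ^2$. So it suffices to show that
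\begin{equation}\label{eq:goal}
\E\Big\|\sum_t\hat\Gamma^t\Big\|_\circ^2=O(W^2G\bar\calV).
\end{equation}

For $e=(z,s')$, let $f^t(e)=\E_{\hat\nu}[\Xi^t\mid e\in\tau]$, which is $O^*(1)$. Let $\Gamma^t_e=\I\{e\in\calE\}\,q^t(z)f^t(e)$. For a heavy edge, \eqref{eq:corr} and \Cref{lem:close}(e) give
\[
\hat\E\hat\Gamma^t_e=\frac{\E_{\hat\nu}[\I\{e\in\tau\}\,\Xi^t]}{\hat p(e)}+O^*(\omega/\gamma)=\Gamma^t_e+O^*(\omega/\gamma).
\]
By \Cref{lem:close}(b), $\E_t\hat\Gamma^t=\Gamma^t+O^*(\sqrt\omega/\gamma)$. We split $\hat\Gamma^t$ into three parts.
\begin{itemize}
\item The terms $\hat\Gamma^t-\E_t\hat\Gamma^t$ are martingale differences. Their sum has expected squared seminorm $O^*(W\gamma^{-3})=O^*(W^2\gamma^2)$.
\item Each $\E_t\hat\Gamma^t-\Gamma^t$ has squared seminorm $O^*(\omega\gamma^{-3})=O^*(\gamma^2)$.
\item Since $q^t\le2q^0$, we have $\|\Gamma^t\|_\circ^2\le2\sum_zq^t(z)\Var_{p_z}(\I_\calE f^t)$. Replacing $p_z$ by $\hat p_z$ changes this by $O^*(\sqrt\omega)$, by \Cref{lem:close}(b). Removing the indicator then changes it by $O^*(\gamma)$, by \Cref{lem:close}(d). Hence $\|\Gamma^t\|_\circ^2\le2\calI(\Xi^t)+O^*(\gamma)$.
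\end{itemize}
Now \eqref{eq:goal} follows from the triangle inequality, \Cref{lem:influence} and $G\bar\calV\ge1$.
\end{proof}

\begin{lemma}\label{lem:reg}
$\E\sum_{b\text{ active}}\textsc{Reg}_b\le O\big(\sqrt{d\bar\calV K\iota}+H\sqrt{K\iota}\big)+O^*(1)$.
\end{lemma}
\begin{proof}
We track the potential $D_b(u,q)$. The initial flow has $q(z)\ge1/(SA)$, so the potential starts at $O(d\iota/\eta+H\iota/\alpha)+O^*(1)$. Projection onto $\calQ_b$ does not increase $D_{b-1}(u,\cdot)$, because $u\in\calQ_b$. After the projection, both $p^u$ and $p^q$ lie in $\calP_b$. So \eqref{eq:width} and \Cref{lem:standard}(c) give $\KL(p^u_z\|p^q_z)=O^*(1/\lambda_b(z))$. Passing from $D_{b-1}$ to $D_b$ thus adds
\[
O^*\Big(\sum_z\frac{\lambda_b(z)-\lambda_{b-1}(z)}{\lambda_b(z)}\Big)
\]
to the potential, and these increments sum to $O^*(1)$.

For a round $t$, apply \Cref{lem:omd}(a) with $\ell=\ell^t$ and $\xi=\hat g^t-g^t-\beta$. By \Cref{lem:close}(b,e), $\E_t\|\xi\|^2\le2\calV+O^*(\sqrt\omega)=O(\bar\calV)$. By \Cref{lem:close}(a), the last term in \Cref{lem:omd}(a) is $O^*(\omega)$.

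For the correction step, apply the same lemma with $\ell=0$ and $\xi=C_b$. This is allowed because \eqref{eq:csize} gives $\eta\|C_b\|_\infty=O^*(K^{-1/2}W/\gamma)=O^*(\gamma^4)$.

Summing over all steps and using \Cref{lem:corrvar},
\[
\E\sum_{b\text{ active}}\textsc{Reg}_b\le O\Big(\frac{d\iota}\eta+\eta\bar\calV K+\frac{H\iota}\alpha+\alpha HK\Big)+O^*\Big(1+\Big(1+\frac{\eta W}\gamma\Big)\E\sum_{b\text{ active}}W\omega_b\Big).
\]
The last term is $O^*(1)$ by \Cref{lem:pigeon}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:unknown}]
By \Cref{lem:pigeon}, the expected number of idle blocks is $O^*(1)$, and each costs $O(HW)$. \Cref{lem:bias,lem:reg} cover the active blocks. In total,
\[
\E R_K\le O\big(\sqrt{d\bar\calV K\iota}+H\sqrt{K\iota}\big)+O^*(K^{1/4}),
\]
and the last term is at most $\sqrt K$. The particular rates follow from \Cref{lem:regression,lem:bridge} and the two estimators described after \Cref{def:est}.
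\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of \Cref{thm:lower}]
First give each step and action an independent fair $\{0,1\}$ loss in every episode, the same for all states. Under any feedback, the learner's expected loss is $HK/2$, while that of the best policy is $HK/2-\Omega(H\sqrt K)$. This proves the bound $\Omega(H\sqrt K)$, which settles the case $G\ge d$. Assume from now on that $G<d$.

\emph{The instance.}
Let $H_0=\lfloor H/2\rfloor-1\ge H/5$, and call steps $2,\dots,H_0+1$ the \emph{signal steps}. Let $R=4(1+G/S)$ and $m=\lceil32R\log(GH)\rceil$. If edits are allowed or $m>H/2$, there are no segments. Otherwise, the signal steps are followed by $m$ \emph{segments} of $L=\lfloor H/(2m)\rfloor\ge H/(4m)$ steps each. The state stays fixed within a segment. Every other transition leads to a uniformly random state. No transition depends on the action.

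For each signal step $h$ and state $s$, draw $\vartheta_{h,s}$ independently. It is $0$ with probability $1/2$, and otherwise uniform on $\{2,\dots,A\}$. Let $\rho=1/(16\sqrt\iota)$, and let $\epsilon\le1/8$ be chosen below. The losses are
\[
\ell^k(h,s,a)=\begin{cases}
\frac12-\epsilon\I\{a=1\}-2\epsilon\I\{a=\vartheta_{h,s}\}+\rho\,\zeta^k_{h,s,a}&\text{at a signal step},\\
\frac12+\rho\,\zeta^k_{j,s}&\text{at each step of segment }j,\\
0&\text{otherwise},
\end{cases}
\]
where all the $\zeta$ are independent standard Gaussians.

The adversary clips these losses to $[0,1]$. A loss is affected only if its Gaussian exceeds $4\sqrt\iota$ in absolute value. So any clipping at all occurs with probability at most $2(dK)^{-7}$, and each mean loss moves by at most $(dK)^{-4}$. The expected regret against the policy that minimizes the unclipped mean losses therefore changes by at most $1$. The bound $\Omega(H\sqrt K)$ absorbs this, and we analyze the unclipped losses.

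\emph{Information in one episode.}
Let $X$ be the incidence matrix whose rows are the graded trajectories and whose columns $X_z$ correspond to the signal triples. Let $B_{ii'}$ be the number of segments in which trajectories $i$ and $i'$ are in the same state. Given $\vartheta$ and the trajectories, the vector of totals is Gaussian with covariance
\[
\Sigma=\rho^2(XX^\top+L^2B),
\]
where the second term is absent if there are no segments. Let $F(z)=X_z^\top\Sigma^+X_z$, where $\Sigma^+$ is the pseudoinverse. Changing $\vartheta_{h,s}$ from $0$ to $a$ shifts the mean by $-2\epsilon X_{(h,s,a)}$, which lies in the range of $\Sigma$. The resulting KL divergence is $2\epsilon^2F(h,s,a)$. Since $\Sigma\succeq\rho^2XX^\top$ and there are at most $2G$ rows,
\begin{equation}\label{eq:trace}
\sum_zF(z)=\tr(\Sigma^+XX^\top)\le2G/\rho^2 .
\end{equation}

Segments improve this bound. Write $B=\sum_{j=1}^mB_j$, where $B_j$ has one all-ones block for each group of rollouts that share a state in segment $j$. These matrices are independent, and their distribution does not depend on the policy. Let $\tilde B_j$ be $B_j$ with the blocks of size greater than $R$ set to zero. Then $0\preceq\tilde B_j\preceq B_j$ and $\|\tilde B_j\|_{\mathrm{op}}\le R$.

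The block of a given rollout has expected size at most $R/4$. By Markov's inequality, the diagonal entries of $\E\tilde B_j$ are at least $3/4$. Its off-diagonal entries are all equal and lie in $[0,1/S]$. Hence $\E\tilde B_j\succeq I/4$. By \Cref{lem:standard}(d), $B\succeq(m/8)I$ except with probability $G\exp(-m/(32R))\le1/H$. When this holds,
\[
\sum_zF(z)\le\frac{8\tr(XX^\top)}{\rho^2L^2m}=\frac{8GH_0}{\rho^2L^2m}\le\frac{64Gm}{\rho^2H}.
\]

Combining this with \eqref{eq:trace}, in every episode $\E\sum_zF(z)\le\Phi$. Here $\Phi=66Gm/(\rho^2H)$ if there are segments, and $\Phi=2G/\rho^2$ if there are none. With edits, $\Phi=O(\iota G)$. Without edits, we have $\Phi=O(\iota^2G/\kappa^2)$ in both cases. Indeed, $m=O(\iota\max\{1,G/S\})$. So $m\le H/2$ implies $m/H=O(\iota/\kappa^2)$, and $m>H/2$ implies $\kappa^2=O(\iota)$.

\emph{From information to regret.}
Let $x_{h,s}=\frac1K\sum_k\pi^k_h(1\mid s)$. At a signal step, each state is visited with probability $1/S$. Action $1$ is the best by a margin of $\epsilon$ if $\vartheta_{h,s}=0$, and is worse than the best by $\epsilon$ otherwise. Thus
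\begin{equation}\label{eq:lbregret}
\E R_K\ge\frac{\epsilon K}S\sum_{h,s}\E\big[(1-x_{h,s})\I\{\vartheta_{h,s}=0\}+x_{h,s}\I\{\vartheta_{h,s}\ne0\}\big].
\end{equation}

Fix a signal triple $z=(h,s,a)$ with $a\ge2$, and fix the other entries of $\vartheta$. Compare the distributions of the whole interaction under $\vartheta_{h,s}=0$ and under $\vartheta_{h,s}=a$. Given the past, the distribution of the graded trajectories does not depend on $\vartheta$. By the chain rule, the KL divergence is $2\epsilon^2$ times the expectation of $\sum_kF^k(z)$ under the first distribution, where $F^k$ refers to episode $k$. Averaging over the other entries gives
\[
2\epsilon^2\,\E\Big[\sum_kF^k(z)\,\Big|\,\vartheta_{h,s}=0\Big]\le4\epsilon^2\,\E\sum_kF^k(z).
\]
The average of this over the $H_0S(A-1)$ choices of $z$ is at most $4\epsilon^2K\Phi/(H_0S(A-1))$. Choose
\[
\epsilon=\frac18\min\Big\{1,\sqrt{\frac{H_0S(A-1)}{K\Phi}}\Big\}.
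\]
The average KL divergence is then at most $1/16$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Since $x_{h,s}\in[0,1]$ is a function of the interaction, the expectations in \eqref{eq:lbregret} are at least $1/4$ on average. Hence
\[
\E R_K\ge\frac{\epsilon KH_0}4=\Omega\Big(\min\Big\{HK,\;H^{3/2}\sqrt{SAK/\Phi}\Big\}\Big).
\]
The assumption $K\ge H^2SA$ gives $HK=\Omega(\rate(\kappa))$. Substituting the bounds on $\Phi$ completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[One step of mirror descent]\label{lem:omd}
Let $(\calQ',D')$ be either $(\calQ,D)$ or $(\calQ_b,D_b)$. Let $q,u\in\calQ'$ be positive on all triples, and let $q^+$ minimize $\ip{q'}{v}+D'(q',q)$ over $q'\in\calQ'$.
\begin{enumerate}
\item[(a)] Suppose $v=\Delta^{\pi^q,p^q}(\cdot;\ell)+\xi/q$, where $\ell\in[0,1]^{\calZ}$ and $\eta\|\xi\|_\infty\le1/2$. Then
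\[
\ip{q-u}{v}\le D'(u,q)-D'(u,q^+)+\eta\|\xi\|^2+\alpha H+H^2\sum_z\frac{q^+(z)}{\lambda_b(z)}.
\]
The last term can be omitted if $\calQ'=\calQ$ or $\ell=0$.
\item[(b)] If $y=\eta\sum_zq(z)|v(z)|<1/4$, then $|q^+(z)/q(z)-1|\le4y$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The three terms of $D_b$ are the Bregman divergences of the log-barrier, the negative entropy, and the convex function $\sum_{z,s'}\lambda_b(z)q(z,s')\log\frac{q(z,s')}{q(z)}$. The optimality condition for $q^+$ therefore gives
\[
\ip{q-u}{v}\le D'(u,q)-D'(u,q^+)+\ip{q-q^+}{v}-D'(q^+,q).
\]
Let $V$ be the value function of $(\pi^q,p^q,\ell)$. Flow conservation yields
\[
\ip{q-q^+}{v}=\ip{q-q^+}{\xi/q}+\ip{q-q^+}{\ell}+\sum_zq^+(z)\sum_{s'}\big(p_z^{q^+}(s')-p_z^q(s')\big)V_{h+1}(s').
\]
We pair these three terms with the three terms of $D'(q^+,q)$.

For the first, put $x=q^+(z)/q(z)$ and $w=\eta\xi(z)$. Then $(1-x)w-(x-1-\log x)\le w-\log(1+w)\le w^2$, which gives $\eta\|\xi\|^2$ in total.

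For the second, let $t$ be the total variation distance between $q$ and $q^+$ at one step. By Pinsker's inequality, that step contributes at most $t-2t^2/\alpha\le\alpha$.

For the third, let $t$ be the total variation distance between $p_z^{q^+}$ and $p_z^q$. The triple $z$ contributes at most $q^+(z)(Ht-2\lambda_b(z)t^2)\le q^+(z)H^2/\lambda_b(z)$. The third term is zero if the transition function is fixed or if $\ell=0$. This proves (a).

For (b), let $r=q^+/q-1$. Comparing the objective at $q^+$ and at $q$ gives
$\sum_z(r(z)-\log(1+r(z)))\le y\|r\|_\infty$.
Since $x-\log(1+x)\ge\frac14\min\{x^2,|x|\}$, we get $\min\{\|r\|_\infty,1\}\le4y<1$.
\end{proof}

\begin{lemma}\label{lem:hellinger}
Let $\nu$ and $\nu'$ be the rollout distributions of a policy $\pi$ under $p$ and $p'$. Then
$\hel^2(\nu,\nu')\le H\sum_z\mu^{\pi,p}(z)\,\hel^2(p_z,p'_z)$. By symmetry, the same holds with $\mu^{\pi,p'}$.
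\end{lemma}
\begin{proof}
Let $\nu_h$ use $p$ for the first $h$ transitions and $p'$ afterwards. Then $\hel^2(\nu_h,\nu_{h-1})$ is the sum of $\mu^{\pi,p}(z)\hel^2(p_z,p'_z)$ over the triples at step $h$. Apply the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\begin{lemma}[Standard inequalities]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] If $\bar a$ is the average of $n$ independent Bernoulli$(a)$ variables, then $\Pr[|\sqrt{\bar a}-\sqrt a|>\sqrt{x/n}]\le2\exp(-x)$.
\item[(b)] Let $N$ be a sum of independent Bernoulli variables with mean $\bar N$, and let $\lambda\ge1$. Then $\Pr[N=0]\le\exp(-\bar N)$, \ $\E[\I\{N>0\}/N]\le2/\bar N$, and $\E\min\{1,N/\lambda\}\ge\frac14\min\{1,\bar N/\lambda\}$.
\item[(c)] If two distributions satisfy $\nu\le M\nu'$, then $\KL(\nu\|\nu')\le(2+\log M)\,\hel^2(\nu,\nu')$.
\item[(d)] Let $B_1,\dots,B_m$ be independent positive semidefinite $G\times G$ matrices of operator norm at most $R$, with $\sum_j\E B_j\succeq xI$. Then $\sum_jB_j\succeq(x/2)I$ except with probability $G\exp(-x/(8R))$.
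\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Chernoff bound combined with $\KL\ge\hel^2$. For (b), use $\E y^N\le\exp(-(1-y)\bar N)$ for $y\in[0,1]$. Taking $y=0$ gives the first claim. Integrating over $y$ gives $\E[1/(N+1)]\le1/\bar N$, which implies the second. Taking $y=\exp(-1/\lambda)$ gives $\E\min\{1,N/\lambda\}\ge1-\exp(-\bar N/(2\lambda))$, which implies the third. Part (c) is in \citet{yang1998}, and (d) is the matrix Chernoff bound \citep[Theorem~1.1]{tropp2012}.
\end{proof}

\end{document}
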